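\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exact, Fast and Stable Inversion of the Discrete Radon Transform
along Consistent Digital Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One quadrant of the approximate discrete Radon transform determines a
$K\times K$ image, $K=2^n$, but we show that the best possible inverse
amplifies worst-case errors by $K^{(1+o(1))\log_2K}$. This is not forced by the
missing angles. If the digital lines are redrawn between the same endpoints so
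that any two meet in a connected set, then one quadrant has an exact inverse of
cost $\cO(N\log N)$, $N=K^2$, that amplifies errors by at most $12K$. This order
is optimal in the maximum norm. The forward cost is unchanged, and the lines can
be chosen so that the bound on their distance from straight lines grows by only
$4/3$ of a pixel. With four quadrants of such lines, the interior problem is
exactly solvable.
\end{abstract}

\section{Introduction}

The approximate discrete Radon transform (ADRT) \cite{brady,GD96} sums a
$K\times K$ image along \emph{digital lines}, staircase paths that are assembled
recursively from shorter ones. For an image of $N=K^2$ pixels it takes
$\cO(N\log N)$ additions, and its lines stay within $\frac16\log_2K$ pixels of
straight ones \cite{KE21}. Rim \cite{rim20} found that the quadrant of angles
$[0,\pi/4]$ already determines the image, through an exact formula of the same
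complexity.

For the continuous transform, inversion from one quadrant is a limited-angle
problem and is severely ill-posed \cite[Ch.~VI]{natterer}. Rim's formula is also
very sensitive to errors, and it is tempting to blame the missing angles. We ask
whether they are to blame. Can the digital lines be redrawn, with the same
endpoints, the same cost and essentially the same accuracy, so that one quadrant
can be inverted stably?

We will show that they can. It suffices to restore a Euclidean property that the
ADRT lacks: two lines should meet in a connected set. Such lines are called
\emph{consistent}. Every consistent system has an exact filtered backprojection
formula, which amplifies errors by at most $12K$. At $K=1024$ this is $12{,}288$,
whereas every inverse of the single-quadrant ADRT amplifies some errors by more
than $10^{19}$ in the Euclidean norm. With four quadrants of consistent lines,
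the inversion is moreover local, which is impossible for the continuous
transform in the plane \cite[Ch.~VI]{natterer}.

The full ADRT was inverted iteratively in \cite{press}. In \cite{LRR} the range
of one quadrant was characterized, and the inverse of a point datum was computed
and seen to grow polynomially along columns. The closest work is \cite{rim26}.
It relates this growth to a pole at zero frequency, and observes numerically the
superpolynomial conditioning of one quadrant and the Thue--Morse signs of the
worst image. It also constructs inverses that are stable in experiments, using
all four quadrants at a cost above $N\log N$ by a power. Other discrete Radon
transforms with fast and well-behaved inverses use all directions, together with
interpolation \cite{averbuch} or lines that wrap around \cite{MF93}. Consistent
lines come from digital geometry \cite{luby,CKNT,CPS}; up to a shear, ours are
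those derived from a total order in \cite{CPS}. We know of no earlier study of
the Radon transform along them.

\section{Main Results}

Throughout, images are real arrays of size $K\times K$ with $K\ge2$, and $N=K^2$.
For a linear transform $R$ and $1\le p\le\infty$ we put
\[
    \mu_p(R):=\sup_{A\ne0}\frac{\|A\|_p}{\|RA\|_p},
\]
with unweighted entrywise norms. Any map that recovers every $A$ from $RA$,
linear or not, has Lipschitz constant at least $\mu_p(R)$. A \emph{line system}
has one digital line for each height and slope, as the ADRT does; the precise
definitions follow the statements.

\begin{theorem}\label{thm:main}~
\begin{enumerate}[label=(\roman*)]
\item Let $R$ be the single-quadrant transform of a consistent line system. Then
$R$ and the left inverse $L$ given by \eqref{eq:inverse} can each be applied in
$\cO(N\log N)$ additions and subtractions, and for $1\le p\le\infty$,
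\[
    K/4\le\mu_p(R)\le\|L\|_{p\to p}\le12K.
\]
\item The single-quadrant transform of every line system, consistent or not, has
$\mu_\infty\ge K/4$.
\item For $K=2^n$ there is a consistent line system of deviation at most
$(n+8)/6$, whose forward recursion has as many additions as that of the ADRT.
\end{enumerate}
\end{theorem}

For comparison, the deviation of the ADRT is at most $n/6$, with equality for
even $n$ \cite{KE21}. Since $\|R\|_{p\to p}\le K$, the condition number in (i) is
at most $12N$.

\begin{theorem}\label{thm:local}
Consider the four-quadrant transform of a consistent line system. The values of
an image at any three pixels of a $2\times2$ block are determined by its sums
along the lines that meet those three pixels. Any union of $2\times2$ blocks can
be reconstructed from the lines that meet it in $\cO(N\log N)$ operations, with
error amplification $\cO(K)$ in the maximum norm.
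\end{theorem}

\begin{theorem}\label{thm:adrt}
Let $R$ be the single-quadrant ADRT and $K=2^n$. There are absolute constants
$C_1,C_2>0$ such that
\[
    \frac{C_1}{n}\,K\Bigl(\frac{eK}{4n}\Bigr)^{n}
    \le\mu_2(R)\le
    \frac{C_2}{n^{1/4}}\,K\Bigl(\frac{eK}{4n}\Bigr)^{n}.
\]
Consequently $\log_2\mu_p(R)=n^2-n\log_2n+\cO(n)$ for all $1\le p\le\infty$.
\end{theorem}

Write $[K]=\{0,\dots,K-1\}$. An image $A(i,j)$ is indexed by the row $i\in[K]$
and the column $j\in[K]$, and is extended by zero to $\ZZ^2$. We regard each
column $A_j=A(\cdot,j)$ as a sequence on $\ZZ$. On sequences that vanish at all
large indices, define
\[
    (zu)(i):=u(i+1),\qquad(\Sigma u)(i):=\sum_{k\ge i}u(k).
\]
These operators commute, and $\Sigma(1-z)u=u$.

\begin{definition}[Line system]
A \emph{line system} is a family of sets $E_s\subset\{1,\dots,K-1\}$ with
$|E_s|=s$, for $s\in[K]$. Its \emph{digital line} of height $h\in\ZZ$ and slope
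$s$ is
\[
    D(h,s):=\{(h+d(s,j),j):j\in[K]\},\qquad d(s,j):=|E_s\cap\{1,\dots,j\}|.
\]
The \emph{deviation} of the system is $\max_{s,j}|d(s,j)-sj/(K-1)|$. The system
is \emph{consistent} if the columns in which any two lines meet form an
interval, possibly empty.
\end{definition}

Thus $D(h,s)$ joins $(h,0)$ to $(h+s,K-1)$, and it rises by one pixel on entering
each column of $E_s$.

\begin{definition}[Transforms]
The \emph{single-quadrant transform} of a line system and its
\emph{backprojection} are
\[
    (RA)_s:=\sum_{j\in[K]}z^{d(s,j)}A_j,
    \qquad
    (R^*G)_j:=\sum_{s\in[K]}z^{-d(s,j)}G_s,
\]
so that $(RA)_s(h)$ is the sum of $A$ over $D(h,s)$. By \emph{data} we mean any
family $G=(G_s)_{s\in[K]}$ with $G_s$ supported in $-s\le h<K$, whether or not it
lies in the range of $R$. The \emph{four-quadrant transform} also uses the
reflections of the lines under $i\mapsto K-1-i$, and the transposes of both
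families.
\end{definition}

The ADRT is a line system. For $K=2^n$ and $0\le m<n$, let $j_m$ be the binary
digit of $j$ of weight $2^m$. Unwinding the recursion of \cite{brady,GD96} gives
(see \cite[Lemma~2.1]{rim26})
\begin{equation}\label{eq:adrt}
    d(s,j)=\sum_{m=0}^{n-1}j_m\,\bigl(t_m(s)+b_m(s)\bigr),
    \qquad t_m(s):=\lfloor s/2^{n-m}\rfloor,\quad b_m:=t_{m+1}-2t_m .
\end{equation}
Here $b_0(s),\dots,b_{n-1}(s)$ are the binary digits of $s$, the most significant
first. Figure~\ref{fig:lines} shows how consistency fails for these lines.

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.45]
\foreach \x/\y in {0/0,1/0,2/1,3/1,4/2,5/2,6/3,7/3}
    \fill[black!25] (\x,\y) rectangle ++(1,1);
\draw[gray,very thin] (0,0) grid (8,5);
\foreach \x/\y in {0/0,1/1,2/1,3/2,4/2,5/3,6/3,7/4}
    \fill (\x+0.5,\y+0.5) circle (0.2);
\end{tikzpicture}
\hspace{1.5cm}
\begin{tikzpicture}[scale=0.45]
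\foreach \x/\y in {0/0,1/1,2/1,3/1,4/1,5/2,6/2,7/2}
    \fill[black!25] (\x,\y) rectangle ++(1,1);
\draw[gray,very thin] (0,0) grid (8,5);
\foreach \x/\y in {0/0,1/1,2/1,3/2,4/2,5/3,6/3,7/3}
    \fill (\x+0.5,\y+0.5) circle (0.2);
\end{tikzpicture}
\caption{Lines of consecutive slopes for $K=8$, one shaded and one dotted. The
ADRT lines $D(0,3)$ and $D(0,4)$ meet four separate times (left). The lines
$D(0,2)$ and $D(0,3)$ of the system in Theorem~\ref{thm:main}(iii) meet in one
interval (right).}
\label{fig:lines}
\end{figure}

Consistent systems correspond to orderings of the columns, as in \cite{CPS}, and
each of them has a fast transform.

\begin{lemma}[Properties]\label{lem:prop}~
\begin{enumerate}[label=(\roman*)]
\item A line system is consistent if and only if $E_s=\{c_1,\dots,c_s\}$ for some
ordering $c_1,\dots,c_{K-1}$ of $\{1,\dots,K-1\}$. In that case
\begin{equation}\label{eq:step}
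    d(s,j)-d(s-1,j)=
    \begin{cases}1&\text{if }c_s\le j,\\0&\text{if }c_s>j.\end{cases}
\end{equation}
\item For a consistent system, $RA$ can be computed in $\cO(N\log N)$ additions,
and so can $R^*G$ for sequences $G_s$ supported in $[-K,K]$. For $K=2^n$ the
recursion for $R$ has as many additions as that of the ADRT.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lines of equal slope are disjoint or equal. For $r<s$, lines of slopes $r$
and $s$ meet over the level sets of $d(s,\cdot)-d(r,\cdot)$. This function goes
from $0$ to $s-r$ with increments in $\{-1,0,1\}$. All its level sets are
intervals exactly when it is nondecreasing, that is, when $E_r\subset E_s$.

(ii) Call a set of columns $I=\{a,\dots,a+w-1\}$ a section, and put
$I^\circ=I\setminus\{a\}$. By (i), the sets $E_s\cap I^\circ$ include exactly one
set of each size $t\in[w]$. Let $R^I_t(h)$ be the sum of $A$ along the path across
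$I$ that starts at $(h,a)$ and rises at the columns of this set. Split $I$ into a
left section $I'$ and a right section $I''$. If the set of size $t$ has $t'$
elements in $(I')^\circ$ and $t''$ elements in $(I'')^\circ$, then
\begin{equation}\label{eq:rec}
    R^I_t=R^{I'}_{t'}+z^{\,t-t''}R^{I''}_{t''}.
\end{equation}
This takes one addition for each pair $(h,t)$ with $t\in[w]$ and $-t\le h<K$.
Repeated halving gives $\lceil\log_2K\rceil$ levels of at most $2N$ additions.
The indices $t',t''$ are tabulated by scanning each section once in the order
$c_s$. The ADRT is the recursion \eqref{eq:rec} with
$t'=t''=\lfloor t/2\rfloor$, so the counts agree for $K=2^n$. The transposed
recursion computes $R^*G$, and all its intermediate sequences are supported in
$[-K,2K]$.
\end{proof}

For any line system and any data $G$, define the filtered backprojection $F$ by
\begin{equation}\label{eq:fbp}
    g_s:=G_s-zG_{s-1}\ \ (0<s<K),\qquad g_0=g_K:=0,\qquad
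    F:=R^*\bigl((g_s-g_{s+1})_{s\in[K]}\bigr).
\end{equation}
The filter takes one difference in the left endpoint of the line and one in the
right endpoint. It was suggested by Mukhometov's identity for regular families
of curves \cite{mukhometov} and by Squier's invariant form for the Burau
representation \cite{squier}, though we use neither result.

The next lemma is the key step. When a consistent line is turned about one of
its pixels, only one side of the line moves at a time. The changes due to the
left side can therefore be collected separately, and they telescope.

\begin{lemma}\label{lem:key}
A line system is consistent if and only if, for every image $A$, the data $G=RA$
give
\begin{equation}\label{eq:key}
    F_j=(1-z)\sum_{k<j}(z^{k-j}-1)A_k,\qquad j\in[K].
\end{equation}
Moreover, for a consistent system and arbitrary data, $F_j=(1-z)B_j$, where
\begin{equation}\label{eq:B}
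    B_j:=\sum_{s:\,c_s\le j}z^{-d(s,j)}g_s
        =\sum_{s:\,c_s\le j}\bigl(z^{-d(s,j)}G_s-z^{-d(s-1,j)}G_{s-1}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Summation by parts gives, for any line system,
\begin{equation}\label{eq:parts}
    F_j=\sum_{s=1}^{K-1}\bigl(z^{-d(s,j)}-z^{-d(s-1,j)}\bigr)g_s.
\end{equation}
Suppose that the system is consistent. Then \eqref{eq:step} yields both
$F_j=(1-z)B_j$ and the second equality in \eqref{eq:B}. Now let $G=RA$, fix $j$,
and write $z^{-d(s,j)}G_s=W_s+W_s'$ with
\[
    W_s:=\sum_{k<j}z^{d(s,k)-d(s,j)}A_k,
    \qquad
    W_s':=\sum_{k\ge j}z^{d(s,k)-d(s,j)}A_k.
\]
By \eqref{eq:step}, $W'_s=W'_{s-1}$ if $c_s\le j$, and $W_s=W_{s-1}$ if $c_s>j$.
Since $d(0,k)=0$ and $d(K-1,k)=k$,
\begin{equation}\label{eq:rays}
    B_j=\sum_{s:\,c_s\le j}(W_s-W_{s-1})=W_{K-1}-W_0=\sum_{k<j}(z^{k-j}-1)A_k.
\end{equation}
This proves \eqref{eq:key}.

Conversely, assume \eqref{eq:key}, and put $\delta_s(j)=d(s,j)-d(s-1,j)$. For
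$k\ge j$, the coefficient of $A_k$ in \eqref{eq:parts} must be the zero Laurent
polynomial:
\[
    \sum_{s=1}^{K-1}\bigl(z^{-d(s,j)}-z^{-d(s-1,j)}\bigr)
                    \bigl(z^{d(s,k)}-z^{1+d(s-1,k)}\bigr)=0.
\]
Dividing by $(z-1)^2$ and setting $z=1$ gives
$\sum_s\delta_s(j)(1-\delta_s(k))=0$. For $k=j$ no term is positive, so every
$\delta_s(j)$ is $0$ or $1$. Then for $k>j$ no term is negative, so
$\delta_s(j)\le\delta_s(k)$. Hence $E_{s-1}\subset E_s$.
\end{proof}

The right side of \eqref{eq:key} does not depend on the ordering $c_s$, and it is
easily solved for $A$. The resulting inversion formula is
\begin{equation}\label{eq:inverse}
\begin{gathered}
    (LG)(i,j):=H_{j+1}(i)-H_j(i),\qquad i,j\in[K],\\
    H_0:=0,\qquad H_j:=\Sigma^2(zF_j-F_{j-1})\ \ (0<j<K),\qquad H_K:=G_0.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Exactness and cost.} Let the system be consistent. By Lemma~\ref{lem:key},
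$H_j=\Sigma(zB_j-B_{j-1})$ for $0<j<K$. If $G=RA$, then \eqref{eq:rays} gives
\[
    zB_j-B_{j-1}
    =\sum_{k<j}(z^{k-j+1}-z)A_k-\sum_{k<j}(z^{k-j+1}-1)A_k
    =(1-z)\sum_{k<j}A_k.
\]
So $H_j=\sum_{k<j}A_k$. This also holds for $j=0$ and $j=K$, and therefore
$LRA=A$. Apart from one backprojection, \eqref{eq:fbp} and \eqref{eq:inverse}
take $\cO(N)$ additions and subtractions. The cost now follows from
Lemma~\ref{lem:prop}.

\emph{Upper bound.} Let $G$ be arbitrary data, fix $0<j<K$, and let $\sigma$ be
the index with $c_\sigma=j$. By \eqref{eq:B},
\[
    zB_j-B_{j-1}=z^{1-d(\sigma,j)}g_\sigma
       +\sum_{s:\,c_s<j}\bigl(z^{1-d(s,j)}-z^{-d(s,j-1)}\bigr)g_s.
\]
If $s>\sigma$, then $j\in E_s$ and the bracket vanishes. If $s<\sigma$, then
$j\notin E_s$ and the bracket equals $(z-1)z^{-d(s,j)}$. Hence
\begin{equation}\label{eq:H}
    H_j=z^{1-d(\sigma,j)}\,\Sigma g_\sigma
        -\sum_{s<\sigma,\ c_s<j}z^{-d(s,j)}g_s.
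\end{equation}
Consider the matrix that takes the values $g_s(h)$ to the values $H_j(i)$, for
$0<j<K$ and $i\in[K]$. By \eqref{eq:H} its entries are $0$ or $\pm1$. The first
term involves only $g_\sigma(h)$ with $2-K\le h<K$, and the second has at most
$K-2$ summands. So a row has at most $3K-4$ nonzero entries. A given $g_s(h)$
enters at most $K$ values of $H_{c_s}$ and at most one value of each other $H_j$.
So a column has at most $2K-2\le3K-4$ nonzero entries. By Schur's test the matrix
has norm at most $3K-4$ on every $\ell^p$. As $\|g\|_p\le2\|G\|_p$,
\[
    \|LG\|_p\le2(3K-4)\|g\|_p+\|G_0\|_p\le12K\|G\|_p.
\]
Also $\mu_p(R)\le\|L\|_{p\to p}$, because $LR$ is the identity.

\emph{Lower bounds.} Let $u(i)=\min(i+1,K-i)$ on $[K]$, and $u=0$ elsewhere. Then
$\|u\|_1\ge K(K+2)/4$, while $(1-z)u$ is bounded by $1$ and supported on $K+1$
points. H\"older's inequality gives
\[
    \|u\|_p\ge(K+1)^{1/p-1}\|u\|_1\ge\tfrac K4\,\|(1-z)u\|_p.
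\]
Fix $0<c<K$, and take $A_{c-1}=u$, $A_c=-u$ and all other columns zero. In any
line system, $(RA)_s$ is a shift of $(1-z)u$ if $c\in E_s$, and is zero otherwise.
This proves (ii). In a consistent system, $c=c_{K-1}$ lies in only one of the
sets $E_s$, so $\mu_p(R)\ge K/4$ for every $p$. This completes (i).

\emph{Deviation.} We use the van der Corput ordering with half of its digits
flipped. The constant $1/6$ for this device is known in discrepancy theory
\cite{faure,kritzer}, and we include the short proof.

Order each dyadic block of $[K]$ of width $2^{n-m}$, $0\le m<n$, by taking columns
alternately from its two halves, each half in its own order. Begin with the left
half if $m<n/2$, and with the right half otherwise. Deleting the column $0$ from
the order of $[K]$ defines $c_1,\dots,c_{K-1}$. For $K=8$ the result is
$1,5,3,7,4,2,6$.

Let $T$ be an initial segment of the order of $[K]$, of size $t$. Let $C$ be the
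piecewise linear function on $[0,1]$ that interpolates
$C(j/K)=|T\cap[j]|$, $0\le j\le K$. Refining its linear interpolant one dyadic
level at a time gives
\[
    C(x)-tx=\sum_{m=0}^{n-1}\eta_m(x)\,\rho_m(x),
    \qquad\rho_m(x):=\operatorname{dist}(2^mx,\ZZ).
\]
Here $\eta_m(x)$ is the number of elements of $T$ in the left half, minus the
number in the right half, of the block of width $2^{n-m}$ located at $Kx$. The
set $T$ meets each block in an initial segment of that block's order. So
$\eta_m\in\{0,1\}$ for $m<n/2$, and $\eta_m\in\{0,-1\}$ otherwise. Thus
$|C(x)-tx|$ is at most a sum of $q\le(n+1)/2$ consecutive terms $\rho_m$. Adding
the inequalities $2\rho_m+\rho_{m+1}\le1$, and using $\rho_m\le1/2$ at both ends,
bounds three times such a sum by $q+1/2$. Therefore $|C(x)-tx|\le(n+2)/6$.

Each $E_s$ equals $T\setminus\{0\}$ for some such $T$. Put
$\epsilon=t-s\in\{0,1\}$, so that $d(s,j)=C((j+1)/K)-\epsilon$. The affine
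function
\[
    j\mapsto t(j+1)/K-\epsilon-sj/(K-1)
\]
vanishes at $j=K-1$ and has modulus at most $1$ at $j=0$. So the deviation is at
most $(n+2)/6+1$. Together with Lemma~\ref{lem:prop}(ii), this proves (iii).
\end{proof}

\begin{remark}
A logarithmic deviation is unavoidable for the identity \eqref{eq:key}, by the
argument of \cite{CKNT}. Indeed, the identity forces consistency, and then
$d(s,j)$ counts the points $(c_r,r)$, $0<r<K$, in the box $[0,j]\times[0,s]$.
After scaling by $K-1$, the discrepancy of these points is within $2$ of the
deviation. By Schmidt's theorem \cite{schmidt}, the unnormalized discrepancy of
any $K-1$ points in the unit square is at least a constant times $\log(K-1)$.
\end{remark}

For the local inversion we turn the line through a half-turn instead of one
quadrant.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For each of the eight directions $v\in\{-1,0,1\}^2\setminus\{0\}$, define the ray
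sum $S_v(x)=\sum_{t\ge1}A(x+tv)$. Say that a quantity is \emph{known at} a pixel
$x$ if it is a fixed integer combination of the sums along lines through $x$. The
horizontal, vertical and diagonal lines are lines of the transform, so
\begin{equation}\label{eq:full}
    A(x)+S_v(x)+S_{-v}(x)
\end{equation}
is known at $x$ for every $v$.

Let $x=(i,j)$. The second form of \eqref{eq:B} shows that $B_j(i)$ is known at
$x$, and by \eqref{eq:rays} it equals $S_{(-1,-1)}(x)-S_{(0,-1)}(x)$. By
\eqref{eq:full}, $S_{(1,1)}(x)-S_{(0,1)}(x)$ is known at $x$ as well. The same
argument applies in the other three quadrants. So $S_v(x)-S_{v'}(x)$ is known at
$x$ whenever $v$ and $v'$ make an angle of $\pi/4$. Four such differences add up
to $S_v(x)-S_{-v}(x)$. Adding \eqref{eq:full}, we find that
\[
    Y_v(x):=A(x)+2S_v(x)
\]
is known at $x$. For adjacent pixels $x$ and $y=x+v$ we have
$S_v(x)=A(y)+S_v(y)$, and so
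\[
    P(x,y):=Y_v(x)-Y_v(y)=A(x)+A(y).
\]
Any three pixels $x,y,y'$ of a $2\times2$ block are pairwise adjacent, whence
\[
    2A(x)=P(x,y)+P(x,y')-P(y,y').
\]
The absolute values of the coefficients of the data in this formula sum to
$\cO(K)$, which gives the error bound.

To reconstruct a union of blocks, set the data on all lines that miss it to
zero. This does not change \eqref{eq:B} at its pixels. Since $B_j=\Sigma F_j$ for
arbitrary data, one backprojection for each quadrant and $\cO(N)$ further
operations suffice.
\end{proof}

It remains to treat the ADRT, whose inverse contains $n$ cumulative sums. We need
two estimates for $n$-th differences. They are discrete counterparts of the
higher-order Wirtinger inequality studied in \cite{BW}, and the sequence in (ii)
comes from the Rodrigues formula for the discrete Chebyshev polynomials.

\begin{lemma}\label{lem:diff}
Let $n,M\ge1$.
\begin{enumerate}[label=(\roman*)]
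\item Every sequence $u$ supported in $[M]$ satisfies
$\|u\|_2^2\le\dfrac{((M+n)/2)^{2n}}{(2n)!}\,\|(z-1)^nu\|_2^2$.
\item Let $u(i)=\binom{i+n}{n}\binom{M-1-i+n}{n}$ on $[M]$, and $u=0$ elsewhere.
Then $\|u\|_1=\binom{M+2n}{2n+1}$ and
$\|(z-1)^nu\|_2^2=\binom{2n}{n}\|u\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q=(-z)^{-n}(z-1)^{2n}$, so that $\|(z-1)^nu\|_2^2=\langle Qu,u\rangle$.

(i) Let $u$ minimize $\langle Qu,u\rangle/\|u\|_2^2$ among sequences supported in
$[M]$, with minimum $\lambda$. Then $Qu=\lambda u$ on $[M]$. So every divided
difference of $u$ on $2n+1$ consecutive integers in $[-n,M+n-1]$ has modulus at
most $\lambda\|u\|_\infty/(2n)!$. By Popoviciu's refinement formula (see
\cite{deboor}), the divided difference on any $2n+1$ distinct integers in this
interval is a convex combination of those on consecutive ones. Use the nodes
$-n,\dots,-1,\,i,\,M,\dots,M+n-1$, where $|u(i)|=\|u\|_\infty$. As $u$ vanishes at
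all of them except $i$,
\[
    \frac{\lambda}{(2n)!}\ge\prod_{k=1}^n\frac1{(i+k)(M+n-k-i)}
    \ge\Bigl(\frac2{M+n}\Bigr)^{2n}.
\]

(ii) The value of $\|u\|_1$ is Vandermonde's convolution. On $[-n,M+n-1]$ the
sequence $u$ agrees with the polynomial
$(n!)^{-2}\prod_{k=1}^n(i+k)(M-1-i+k)$, of degree $2n$. Hence $Qu=\binom{2n}{n}$
on $[M]$, and we pair this with $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adrt}]
We first write the explicit inverse of \cite{LRR} in product form. With the
notation of \eqref{eq:adrt}, put
\[
    \varepsilon_j:=(-1)^{j_0+\dots+j_{n-1}},\qquad
    \bar d(s,j):=\sum_{m=0}^{n-1}(1-j_m)\bigl(t_m(s)+1-b_m(s)\bigr).
\]
Since $\sum_m(t_m(s)+b_m(s))=s$, we have $0\le\bar d(s,j)\le s+n$. Summing over
the digits of $j$ gives
\begin{equation}\label{eq:dual}
\begin{aligned}
    \sum_{j\in[K]}\varepsilon_j\,z^{d(r,j)+\bar d(s,j)}
    &=\prod_{m=0}^{n-1}\bigl(z^{t_m(s)+1-b_m(s)}-z^{t_m(r)+b_m(r)}\bigr)\\
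    &=\begin{cases}\pm z^{\tau_s}(z-1)^n&\text{if }r=s,\\
                   0&\text{if }r\ne s,\end{cases}
\end{aligned}
\end{equation}
where $\tau_s=\sum_{m<n}t_m(s)$. Indeed, if $r\ne s$ and $m$ is the first index
with $b_m(r)\ne b_m(s)$, then $t_m(r)=t_m(s)$ and the $m$-th factor vanishes.

Equation \eqref{eq:dual} gives a right inverse of the square matrix
$(z^{d(s,j)})$ over the field of rational functions in $z$. It is then also a
left inverse, so every image satisfies
\[
    (z-1)^nA_j=\sum_{s\in[K]}\pm z^{\bar d(s,j)-\tau_s}(RA)_s.
\]
By the Cauchy--Schwarz inequality,
$\sum_j\|(z-1)^nA_j\|_2^2\le K^2\|RA\|_2^2$. Lemma~\ref{lem:diff}(i) with $M=K$
now gives
\begin{equation}\label{eq:upper}
    \mu_2(R)\le K\,\frac{((K+n)/2)^n}{\sqrt{(2n)!}}.
\end{equation}

For the lower bound, let $1\le q\le K-n$, take $u$ from
Lemma~\ref{lem:diff}(ii) with $M=K-q-n+1$, and set
\[
    A_j:=\varepsilon_j\sum_{s\in[q]}z^{\bar d(s,j)-(q-1+n)}u.
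\]
Each summand is supported in $[K]$, so $A$ is an image. As $u\ge0$, there is no
cancellation within a column, and $\|A\|_2\ge\|A\|_1/K=q\|u\|_1$. By
\eqref{eq:dual}, $(RA)_s$ is a shift of $\pm(z-1)^nu$ for $s<q$, and is zero
otherwise. So $\|RA\|_2^2=q\binom{2n}{n}\|u\|_1$, and
\begin{equation}\label{eq:lower}
    \mu_2(R)^2\ge q\,\binom{K-q+n+1}{2n+1}\Big/\binom{2n}{n}.
\end{equation}

For large $n$ take $q=\lfloor K/n\rfloor$. The first binomial coefficient in
\eqref{eq:lower} is then at least a constant times $K^{2n+1}/(2n+1)!$. In
\eqref{eq:upper} the factor $(1+n/K)^n$ is bounded. Stirling's formula now gives
both asserted bounds, and the finitely many remaining $n$ are absorbed in $C_1$.
Finally, images and data have at most $2K^2$ entries, so changing $p$ changes
$\mu_p(R)$ by a factor $K^{\cO(1)}$.
\end{proof}

The value $10^{19}$ quoted in the introduction follows from \eqref{eq:lower} with
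$n=10$ and $q=50$.

\section{Conclusion}

The superpolynomial instability of the single-quadrant ADRT depends on how its
lines are drawn. Changing the index tables in its recursion makes the lines
consistent, and one quadrant is then inverted by a single filtered
backprojection, with error amplification of order $\sqrt N$. This should be of
use where the transform is computed from an image, modified and inverted again.

The results do not conflict with the continuous theory. They concern sums along
the digital lines themselves. If integrals along straight lines are supplied
instead, the discretization error counts as a data error and may be multiplied
by a factor of order $K$.

Two questions remain. Our bound is optimal among all line systems in the maximum
norm, but we do not know whether an inconsistent system can achieve
$\mu_2=o(K)$. We also do not know whether four quadrants of consistent lines are
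as well conditioned as the full ADRT is observed to be in \cite{rim26}.

\end{document}
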